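# A short proof of the convergence rates for smooth bootstrap estimators of the bias and mean squared error of a kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B_y$ and $M_y$ be the bias and mean squared error at $y$ of a density estimator based on i.i.d. data, a kernel of order $s$ and a bandwidth $h\to0$. We give a short proof of the rates obtained by Bose and Dutta (2009) for the smooth bootstrap estimators $B_y^*$ and $M_y^*$. The density $f$ has $s+p$ bounded continuous derivatives, the auxiliary kernel is smooth and of order at least $p$, and the auxiliary bandwidths are of orders $n^{-1/(2s+2p+1)}$ and $n^{-1/5}$. If $f^{(s)}(y)\ne0$, then $E[B_y^*/B_y-1]^2=O(n^{-2p/(2s+2p+1)})$. If $s\ge2$, $2\le p\le4s+1$ and $f(y)>0$, then $E[M_y^*/M_y-1]^2$ obeys the same bound when $f^{(s)}(y)\neq0$, and is of smaller order when $nh^{2s+1}\to0$. All these statements come from one moment inequality for linear functionals.

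**Keywords and Phrases:** Kernel density estimator, smooth bootstrap, bias, mean squared error, linear functional.

**AMS Subject Classification:** 62G07, 62G09, 62G20.

## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the real line. With kernel $K$ and bandwidth $h$, the value $f(y)$ is estimated by

$$\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big).$$

The bias $B_y$, variance $V_y$ and mean squared error $M_y$ of this estimator are explicit functionals of $f$. The smooth bootstrap evaluates these functionals at an auxiliary estimate of $f$.

Bootstrap estimates of $M_y$ were studied by Hall (1990), who used small resamples, and by Falk (1992), who smoothed with $K$ itself. See also Hazelton (1996), and Bose and Dutta (2013) for global bandwidth selection. Bose and Dutta (2009) allowed a separate auxiliary kernel. Their Theorems 1 and 2 give $L_2$ rates for the relative errors of the resulting estimators $B_y^*$ and $M_y^*$.

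Theirs is the only proof of these two theorems that we know. It begins with second and fourth moment bounds for an estimator of $f^{(s)}$. These are carried through the double integrals of a Taylor remainder, first for the bias and then for its square. The variance is then treated by a further set of moment bounds.

Here we prove both theorems in full by a shorter route. The only analytic fact we need about the bootstrap bias is the textbook inequality $|\text{bias}|\le Ch^s\sup|g^{(s)}|$, which holds with any bounded smooth function $g$ in place of $f$. The bootstrap bias is a sample mean. The same inequality, applied to three choices of $g$, bounds the size, the expectation and the second moment of the summand. For the second moment, $g$ is built from the summand itself. No estimator of $f^{(s)}$ and no integral remainder is needed. The argument also covers the two integrals in $V_y$ without change.

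Several ingredients are old. Writing a linear functional of a kernel estimate as a sample mean is standard: see Silverman and Young (1987), Bickel and Ritov (2003) and Ichimura and Newey (2015, Section 5.1). Bias estimates built from two convolved kernels, and the interchange of the two smoothings, appear in Hall, Marron and Park (1992) and Goldenshluger and Lepski (2011). The second moment step is an instance of the duality between $L_1$ and $L_\infty$. The estimators and the rates are due to Bose and Dutta, and our contribution is the shorter derivation.

Section 2 lists the assumptions, Section 3 states the theorems and Section 4 proves them. The comparisons with plug-in estimators in Bose and Dutta (2009) are separate results and are not treated here.

## 2 NOTATION AND ASSUMPTIONS

Fix the point $y$ and integers $s,p\ge1$. For a function $G$, let $G_t(x)=t^{-1}G(x/t)$ and $\|G\|=\sup_x|G(x)|$. For a random variable $Z$, let $\|Z\|_q=(E|Z|^q)^{1/q}$. Convolution is denoted by $*$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the bandwidths, and may change from line to line.

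For a bounded continuous function $g$, define three linear functionals:

$$b(g)=\frac{(K_h*g)(y)-g(y)}{h^s},\qquad m(g)=(K_h*g)(y),\qquad v(g)=\int K^2(u)\,g(y-hu)\,du .$$

Then

$$B_y=h^sb(f),\qquad V_y=\frac{v(f)-h\,m(f)^2}{nh},\qquad M_y=V_y+B_y^2 .$$

Let $L$ be the auxiliary kernel, called $K^0$ by Bose and Dutta, and put

$$\hat f_t(x)=\frac1n\sum_{i=1}^nL_t(x-X_i).$$

Given auxiliary bandwidths $\lambda$ and $\lambda_0$, their estimators are

$$B_y^*=h^sb(\hat f_\lambda),\qquad V_y^*=\frac{v(\hat f_{\lambda_0})-h\,m(\hat f_{\lambda_0})^2}{nh},\qquad M_y^*=V_y^*+(B_y^*)^2 .$$

We keep their names for the two risks, and abbreviate two recurring quantities:

$$r_1=E\Big[\frac{B_y^*}{B_y}-1\Big]^2,\qquad r_3=E\Big[\frac{M_y^*}{M_y}-1\Big]^2,\qquad \varepsilon=n^{-p/(2s+2p+1)},\qquad \tau=nh^{2s+1}.$$

Throughout, $h=h_n\to0$ as $n\to\infty$.

**Assumption A** (density). $f$ has $s+p$ continuous derivatives, and $f,f^{(1)},\dots,f^{(s)}$ and $f^{(s+p)}$ are bounded.

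**Assumption B** (kernel). $\int K^2<\infty$ and $\int|u^sK(u)|\,du<\infty$, so that $K$ is integrable. Moreover $\int K=1$, $\int u^kK(u)\,du=0$ for $1\le k<s$, and $\int u^sK(u)\,du\neq0$.

**Assumption C** (auxiliary kernel).

(i) $L$ is integrable with $\int L=1$ and has $s$ continuous derivatives. Both $L$ and $L^{(s)}$ tend to $0$ at $\pm\infty$.

(ii) $\int(1+|x|^{s+p})|L^{(s)}(x)|\,dx<\infty$, and $\int x^kL^{(s)}(x)\,dx=0$ for $0\le k<s+p$, $k\ne s$.

**Remark 1** (i) Each of these conditions is contained in Assumptions A–C of Bose and Dutta (2009). We do not use their conditions $\int|f^{(s)}|<\infty$, $\int|u^{s+p}K(u)|\,du<\infty$, $L\ge0$ and $nh\to\infty$.

(ii) Lemma 2 below shows that $\int x^2L(x)\,dx=0$ when $p\ge3$. A probability density can therefore satisfy Assumption C only with $p\le2$. Larger values of $p$ are attained by signed kernels, for example a suitable polynomial times the normal density.

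## 3 MAIN RESULTS

**Theorem 1.** *Let Assumptions A–C hold and $\lambda\asymp n^{-1/(2s+2p+1)}$. If $f^{(s)}(y)\neq0$, then*

$$r_1=O\big(n^{-2p/(2s+2p+1)}\big).$$

**Theorem 2.** *Let Assumptions A–C hold with $s\ge2$ and $2\le p\le4s+1$. Let $\lambda\asymp n^{-1/(2s+2p+1)}$, $\lambda_0\asymp n^{-1/5}$ and $f(y)>0$.*

*(i) If $f^{(s)}(y)\ne0$, then $r_3=O\big(n^{-2p/(2s+2p+1)}\big)$.*

*(ii) If $nh^{2s+1}\to0$, then $r_3=o\big(n^{-2p/(2s+2p+1)}\big)$.*

**Remark 2** These statements contain Theorems 1 and 2 of Bose and Dutta (2009). Their range $2\le p<10$ lies within ours, because $4s+1\ge9$. Their part (i) also assumes $\liminf nh^{2s+1}>0$, which the proof below does not use.

## 4 PROOF OF THEOREMS

The first two lemmas are calculus, and the third contains the probabilistic argument. Lemma 1 is the classical bias bound (compare Tsybakov (2009), Section 1.2).

Call $G$ a *kernel of order at least $r$* if $\int(1+|u|^r)|G(u)|\,du<\infty$, $\int G=1$ and $\int u^kG(u)\,du=0$ for $1\le k<r$.

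**Lemma 1.** *Let $G$ be a kernel of order at least $r\ge1$. Let $g$ have $r$ continuous derivatives, with $g$ and $g^{(r)}$ bounded. Then*

$$\|G_t*g-g\|\le t^r\,\|g^{(r)}\|\int\frac{|u^rG(u)|}{r!}\,du,\qquad 
\lim_{t\to0}\frac{(G_t*g-g)(x)}{t^r}=g^{(r)}(x)\int\frac{(-u)^rG(u)}{r!}\,du .$$

**Proof of Lemma 1** Expand $g(x-tu)$ about $x$. By the moment conditions, $(G_t*g-g)(x)$ is the integral against $G(u)\,du$ of the Lagrange remainder $(-tu)^rg^{(r)}(\xi)/r!$, where $|\xi-x|\le t|u|$. This gives the bound, and dominated convergence gives the limit. □

The next lemma converts Assumption C, which concerns $L^{(s)}$, into the usual conditions on $L$. The original proof uses its case $p=2$ without comment, in deriving equation (6.11) there.

**Lemma 2.** *Under Assumption C, $L$ is a kernel of order at least $p$, and $L,L^{(1)},\dots,L^{(s)}$ are bounded.*

**Proof of Lemma 2** Let $H$ be continuous, with $\int H=0$ and $\int(1+|x|^q)|H|<\infty$. The primitive

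$$IH(x)=\int_{-\infty}^xH=-\int_x^\infty H$$

vanishes at $\pm\infty$. Use the first form for $x<0$ and the second for $x>0$. For $1\le k\le q$, Fubini's theorem gives

$$k\int|x|^{k-1}|IH|\le\int|x|^k|H|,\qquad k\int x^{k-1}\,IH=-\int x^kH .$$

The moments of $L^{(s)}$ of orders $0,\dots,s-1$ vanish, so we may apply $I$ to it $s$ times. The result $I^sL^{(s)}$ has finite absolute moments up to order $p$, and its moments of orders $1,\dots,p-1$ vanish. It differs from $L$ by a polynomial that tends to $0$ at infinity, so it equals $L$. Finally, each $L^{(s-i)}=I^iL^{(s)}$, $0\le i\le s$, is continuous and vanishes at infinity, and hence is bounded. □

**Lemma 3.** *Let Assumptions A and C hold. Take $(j,r)=(s,p)$; if $s,p\ge2$, the choice $(j,r)=(0,2)$ is also allowed. Let $T(g)=\int g\,d\mu$ for a finite signed measure $\mu$, and suppose that*

$$|T(g)|\le A\|g^{(j)}\|\tag{4.1}$$

*for every bounded $g$ with $j$ bounded continuous derivatives. Then, whenever $nt\ge1$,*

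$$\|T(\hat f_t)-T(f)\|_4\le C\big\{t^r+(nt^{2j+1})^{-1/2}\big\},$$

*where $C$ depends on $T$ only through $A$.*

**Proof of Lemma 3** Put $\psi(x)=T\big(L_t(\cdot-x)\big)$, so that $T(\hat f_t)=n^{-1}\sum_i\psi(X_i)$. By Fubini's theorem, for every bounded measurable $\varphi$,

$$E[\psi(X_1)\varphi(X_1)]=T\big(L_t*(f\varphi)\big).\tag{4.2}$$

We apply (4.1) three times.

*Size.* Taking $g=L_t(\cdot-x)$ gives $\|\psi\|\le Ct^{-j-1}$.

*Expectation.* Take $\varphi=1$ in (4.2) and let the derivatives fall on $f$. By Lemmas 1 and 2,

$$|E\psi(X_1)-T(f)|=|T(L_t*f-f)|\le A\|L_t*f^{(j)}-f^{(j)}\|\le Ct^r .$$

*Second moment.* Take $\varphi=\psi$ in (4.2) and let the derivatives fall on $L_t$:

$$E\psi(X_1)^2\le A\big\|(L_t)^{(j)}*(f\psi)\big\|\le A\,t^{-j}\,\|f\|\,\|\psi\|\int|L^{(j)}|\le Ct^{-2j-1}.$$

In both of these steps, differentiation under the integral is valid because one factor is integrable and the other has bounded continuous derivatives up to order $j$.

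The variables $Y_i=\psi(X_i)-E\psi(X_i)$ are i.i.d. and centred. They satisfy $EY_1^2\le Ct^{-2j-1}$ and $EY_1^4\le4\|\psi\|^2EY_1^2\le Ct^{-4j-3}$. Since $nt\ge1$,

$$E\Big(\frac1n\sum_{i=1}^nY_i\Big)^4\le\frac{3(EY_1^2)^2}{n^2}+\frac{EY_1^4}{n^3}\le\frac{C}{(nt^{2j+1})^2}.$$

Take fourth roots and add the bound on the expectation. □

**Proof of Theorem 1** For each $h$, the functional $b$ is integration against a finite signed measure. By Lemma 1 with $G=K$, it satisfies (4.1) with $j=s$ and a constant $A$ free of $h$. Both $\lambda^p$ and $(n\lambda^{2s+1})^{-1/2}$ are of order $\varepsilon$. Lemmas 3 and 1 therefore give

$$\|b(\hat f_\lambda)-b(f)\|_4=O(\varepsilon),\qquad b(f)\to f^{(s)}(y)\int\frac{(-u)^sK(u)}{s!}\,du .\tag{4.3}$$

If $f^{(s)}(y)\neq0$, the limit is not zero, and

$$\sqrt{r_1}=\frac{\|b(\hat f_\lambda)-b(f)\|_2}{|b(f)|}=O(\varepsilon).\qquad\square$$

**Proof of Theorem 2** The functionals $m$ and $v$ satisfy (4.1) with $j=0$, and with $A=\int|K|$ and $A=\int K^2$ respectively. Lemma 3 with $(j,r)=(0,2)$ and $t=\lambda_0$ gives

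$$\|m(\hat f_{\lambda_0})-m(f)\|_4+\|v(\hat f_{\lambda_0})-v(f)\|_4=O(n^{-2/5}).\tag{4.4}$$

By the definitions in Section 2,

$$nhM_y=v(f)-h\,m(f)^2+\tau\,b(f)^2,\qquad nhM_y^*=v(\hat f_{\lambda_0})-h\,m(\hat f_{\lambda_0})^2+\tau\,b(\hat f_\lambda)^2 .$$

For a random variable $Z$ and a number $z$, the identity $Z^2-z^2=(Z-z)^2+2z(Z-z)$ shows that

$$\|Z^2-z^2\|_2\le\|Z-z\|_4^2+2|z|\,\|Z-z\|_4 .$$

The numbers $m(f)$ and $b(f)$ are bounded, and (4.3) holds whatever the value of $f^{(s)}(y)$. Hence (4.3) and (4.4) yield

$$nh\,\|M_y^*-M_y\|_2\le C\big(n^{-2/5}+\tau\varepsilon\big).$$

By dominated convergence, $v(f)-h\,m(f)^2\to f(y)\int K^2>0$. Thus $nhM_y\ge c+\tau\,b(f)^2$ for large $n$, and

$$\sqrt{r_3}\le Cn^{-2/5}+C\varepsilon\,\frac{\tau}{c+\tau\,b(f)^2}.\tag{4.5}$$

The first term is $o(\varepsilon)$, because $p<4s+2$. In case (i), the fraction in (4.5) is at most $b(f)^{-2}$, which stays bounded by (4.3). In case (ii), it is at most $\tau/c$, which tends to $0$. This proves both parts. □
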